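# Sharp limits on the acceleration of a modified AOR-type iterative method for symmetric positive definite L-matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Huang accelerate the AOR method for L-matrices with a weighted preconditioner $I+\hat S$, where $\hat S$ occupies the first superdiagonal and the lower left corner. They leave the optimum parameters open. We determine how large the acceleration can be for irreducible, symmetric positive definite L-matrices with unit diagonal, when the entries of $\hat S$ have modulus at most a fixed $\delta<1$.

Put $\beta=(4/\pi)\arctan\delta$. For the Gauss-Seidel method of order $n$, no real weights increase the convergence rate by more than a factor $O(n^\beta)$, and some matrices attain a factor of order at least $(n/\log n)^\beta$. Among matrices whose Jacobi spectral radius $\mu$ is sufficiently close to 1, the least possible number of iterations for a small relative error $\varepsilon$ in the energy norm has exact order $(1-\mu)^{-1}(\log(1/\varepsilon))^{1-\beta}$.

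Under a sector condition, the bounds extend to the AOR method with $0\le r\le w\le1$, $w\ne0$, and the exponent is determined by the angle of the sector. For a range of angles, which for Gauss-Seidel includes all acute angles, examples with positive weights attain them up to constant factors.

## 1. Introduction

Consider the linear system

$$Ax=b,\qquad A=I-L-U\in\mathbb R^{n\times n},\tag{1.1}$$

where $L$ is strictly lower and $U$ is strictly upper triangular. The AOR method of Hadjidimos [5] has the iteration matrix

$$\mathcal L_{rw}=(I-rL)^{-1}[(1-w)I+(w-r)L+wU].\tag{1.2}$$

Throughout, $0\le r\le w\le1$ and $w\neq0$. The choice $r=w=1$ is the Gauss-Seidel method. We call $1-\rho(\mathcal L_{rw})$ the *rate* of the method, where $\rho$ denotes the spectral radius.

The rate can often be increased by applying the method to $PAx=Pb$. Gunawardena et al. [4] chose $P$ from the first superdiagonal of $A$, and Evans et al. [2] chose it from a corner entry. In [15], Wu and Huang combined these choices and introduced weights $l_1,\dots,l_n$. Their preconditioner is $P=I+\hat S$, where

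$$\hat S=\begin{bmatrix}0&-l_1a_{12}&&\\ &\ddots&\ddots&\\ &&0&-l_{n-1}a_{n-1,n}\\ -l_na_{n1}&&&0\end{bmatrix}.\tag{1.3}$$

Reading indices modulo $n$, their hypotheses admit all weights with

$$0<l_ia_{i,i+1}a_{i+1,i}<1,\qquad i=1,\dots,n.\tag{1.4}$$

They state comparison theorems and close by asking for estimates of the optimum parameter.

Later comparison theorems, such as those of Wang and Song [14], Salkuyeh et al. [10] and Song [11], cover much more general preconditioners. They concern the case in which $PA$ has nonpositive off-diagonal entries, and they decide which of two spectral radii is smaller. Kohno et al. [7] observed that superdiagonal weights larger than one can be far more effective than unit weights. We know of no earlier result that determines how large this effect can be.

In this paper we determine it for irreducible, symmetric positive definite L-matrices when the entries of $\hat S$ have modulus at most $\delta<1$. Let $\mu=\rho(L+U)$.

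- If the weights lie in $[0,1]$ and $\delta<\mu$, the gain in rate has a bound independent of $n$ (Theorem 4.1).
- For arbitrary real weights, the gain is controlled by an angle $\alpha$, defined in Section 3. If $\alpha<\pi/2$, the gain is $O(n^{2\alpha/\pi})$, and the number of iterations has a lower bound independent of $n$ (Theorem 4.3). One may take $\alpha=2\arctan\delta$ for Gauss-Seidel, and for every AOR method considered here if $\delta\le1/2$.
- Both bounds of Theorem 4.3 are attained up to constant factors by weights satisfying (1.4) when $\alpha=\arcsin(\delta/(2-r))$. For Gauss-Seidel with weights of both signs, the exponent $(4/\pi)\arctan\delta$ is best possible (Theorem 5.2 and Corollary 5.3).

Several tools are borrowed. The connection between a sector containing the numerical range and the exponent $\pi/(2\alpha)$ is classical for nonselfadjoint operators [3]. Blaschke product estimates of matrix powers are developed in [12], following Nikolski. Our examples rest on a sector analogue of the Hermite–Biehler theorem. Its equations have the form of the Bethe equations of the XXZ spin chain, and continuation and counting functions are familiar methods for such equations [16]. Related reality theorems for discrete Wronskians are proved in [9]. We prove the version needed here in full.

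## 2. Preliminaries

For vectors and matrices, $\|\cdot\|$ is the Euclidean norm unless another Hilbert space is specified. The energy norm $\|\cdot\|_A$ is induced by the inner product $y^*Ax$. The numerical range of an operator $Y$ is denoted by $W(Y)$, and

$$\Sigma_\alpha=\{0\}\cup\{z\ne0:|\arg z|\le\alpha\}.$$

**DEFINITION 2.1.** For $n\ge3$, let $\mathcal M_n$ be the set of irreducible, symmetric positive definite matrices of order $n$ with unit diagonal and nonpositive off-diagonal entries. For $A\in\mathcal M_n$ we write $B=L+U$ and $\mu=\rho(B)$.

Thus $0<\mu<1$, and $1-\mu$ is the least eigenvalue of $A$. It is simple and has a positive eigenvector.

**LEMMA 2.2 ([13]).** *Let $A=M_1-N_1=M_2-N_2$, where $A^{-1}$, $M_1^{-1}$, $M_2^{-1}$, $N_1$ and $N_2-N_1$ are entrywise nonnegative. Then $\rho(M_1^{-1}N_1)\le\rho(M_2^{-1}N_2)<1$.*

**LEMMA 2.3 ([6]).** *If every entry of a matrix is identically zero or a log-convex function of some real parameters, then its spectral radius is a convex function of those parameters.*

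**LEMMA 2.4 ([1]).** *Let $Y$ act on a finite-dimensional Hilbert space, and let $f$ be analytic near $W(Y)$. Then $\|f(Y)\|\le(1+\sqrt2)\max_{W(Y)}|f|$.*

**LEMMA 2.5.** *Let $T$ be a contraction on an $n$-dimensional Hilbert space, with eigenvalues $\lambda_1,\dots,\lambda_n$. If $\rho(T)<R<1$, then*

$$\|T^k\|\le R^k\prod_{j=1}^n\frac{1-R|\lambda_j|}{R-|\lambda_j|}.$$

**PROOF.** The Blaschke product $\mathcal B(z)=\prod_j(z-\lambda_j)/(1-\bar\lambda_jz)$ satisfies $\mathcal B(T)=0$. By von Neumann's inequality and Hardy space duality,

$$\|T^k\|\le\inf_{f\in H^\infty}\|z^k-\mathcal Bf\|_\infty=\sup_{\|h\|_{H^1}\le1}\left|\frac1{2\pi i}\int_{|z|=1}\frac{z^kh(z)}{\mathcal B(z)}\,dz\right|.$$

Move the contour to $|z|=R$. There the mean of $|h|$ is at most 1, and the $j$th factor of $\mathcal B$ has modulus at least $(R-|\lambda_j|)/(1-R|\lambda_j|)$. ∎

## 3. The preconditioned AOR iterative method and its angle

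Let $A\in\mathcal M_n$ and put $c_i=-l_ia_{i,i+1}$. From now on the weights are real and

$$\|\hat S\|=\max_i|c_i|\le\delta<1.\tag{3.1}$$

Split $\hat A=PA=\hat D-\hat L-\hat U$ into its diagonal and strictly triangular parts. The diagonal entries $\hat d_i=1+c_ia_{i+1,i}$ lie in $[1-\delta,1+\delta]$. The preconditioned AOR iteration matrix is

$$\hat{\mathcal L}_{rw}=I-w(\hat D-r\hat L)^{-1}PA.$$

Let $N(\varepsilon)$ be the least $k\ge1$ with $\|\hat{\mathcal L}_{rw}^k\|_A\le\varepsilon$, or $\infty$ if there is none.

Row $i$ of $PA$ is row $i$ of $A$ plus $c_i$ times row $i+1$. Hence, with $e_i$ the coordinate vectors,

$$\hat D-\hat L=I-PL+c_ne_ne_1^TA.\tag{3.2}$$

Without the corner term, this identity appears in [8]. It gives

$$P^{-1}(\hat D-r\hat L)=K_r+r\left(\tfrac12I-L\right)+rc_nP^{-1}e_ne_1^TA,\tag{3.3}$$

where

$$K_r=(1-r)P^{-1}\hat D+r\left(P^{-1}-\tfrac12I\right).$$

**DEFINITION 3.1.** The preconditioned method has *angle at most* $\alpha$, where $0<\alpha<\pi/2$, if $x^*K_rx\in\Sigma_\alpha$ for all $x\in\mathbb C^n$.

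For Gauss-Seidel, $K_1=\frac12(I-\hat S)(I+\hat S)^{-1}$, so the angle depends only on the preconditioner.

**LEMMA 3.2.** *Let $\delta>0$. If $r=1$, or if $\delta\le1/2$, the method has angle at most $\alpha=2\arctan\delta$.*

**PROOF.** For $x=Py$ we have

$$x^*K_1x=\tfrac12\left(\|y\|^2-\|\hat Sy\|^2\right)-i\operatorname{Im}(y^*\hat Sy).$$

The imaginary part has modulus at most $\delta\|y\|^2$, while

$$\operatorname{Re}x^*K_1x\ge\frac{1-\delta^2}{2}\|y\|^2\ge\frac{1-\delta}{2(1+\delta)}\|x\|^2.\tag{3.4}$$

Since $\tan\alpha=2\delta/(1-\delta^2)$, the case $r=1$ follows.

Now let $\delta\le1/2$. As $\Sigma_\alpha$ is convex, it suffices to treat $P^{-1}\hat D$. The numbers $u_i=-a_{i,i+1}$ and $u_{i+1}$ occupy different positions in row $i+1$ of $B$, so $u_i^2+u_{i+1}^2\le1$. Therefore $5u_i+2u_{i+1}<6$, and

$$\frac{\hat d_{i+1}}{\hat d_i}\le\frac{1+u_{i+1}/2}{1-u_i/2}\le\frac52.$$

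Thus $S'=\hat D^{-1/2}\hat S\hat D^{1/2}$ satisfies

$$\|S'\|\le\delta\sqrt{5/2}\le\frac{2\delta}{1+\delta^2}=\sin\alpha.$$

Writing $\hat D^{1/2}x=(I+S')y$, we get $x^*P^{-1}\hat Dx=\|y\|^2+(S'y)^*y\in\Sigma_\alpha$. ∎

## 4. Main results

We begin with weights in $[0,1]$. These include the unit weights of [15, Theorem 4.2].

**THEOREM 4.1.** *Let $A\in\mathcal M_n$, $0\le l_i\le1$ and $\|\hat S\|\le\delta<\mu$. Then*

$$\rho(\hat{\mathcal L}_{rw})\ge\rho(\hat{\mathcal L}_{11})\ge\mu^{2(\mu+\delta)/(\mu-\delta)}.$$

**PROOF.** Let $x>0$ be the unit Perron vector of $B$. The matrix $I-\hat A=B-\hat S+\hat SB$ is nonnegative, and $\hat Ax=(1-\mu)Px>0$. Hence $\hat A^{-1}\ge0$, and Lemma 2.2 gives the first inequality.

Put $P_s=I+e^{-s}\hat S/\mu$ and $A_s=I-e^{-s}B/\mu$. Let $X(s,t)$ be the nonnegative matrix $I-P_sA_s$ with its strictly upper triangular part multiplied by $e^t$. By Lemma 2.3, $\rho(X(s,t))$ is convex.

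The right and left null spaces of $P_0A_0$ are spanned by $x$ and $y^T=x^TP_0^{-1}$. By (3.4), applied to $P_0$,

$$\kappa:=y^Tx-\frac12\ge\frac{\mu-\delta}{2(\mu+\delta)}>0.$$

So 1 is a simple eigenvalue of $X(0,0)$. It is the spectral radius because $x>0$. Using $A_0x=0$ and the identity (3.2) for $P_0A_0$, we find at the origin

$$y^T(\partial_sX)x=-1,\qquad y^T(\partial_tX)x=x^T(P_0^{-1}-L/\mu)x=\kappa.$$

Near the origin, $\rho(X(s,t))$ is at least the perturbed eigenvalue, with equality at the origin. Convexity therefore gives, for all $s$ and $t$,

$$\rho(X(s,t))\ge1+\frac{\kappa t-s}{y^Tx}.$$

Take $s=\log(1/\mu)$ and $t=\log(1/\lambda)$, where $\lambda>\rho(\hat{\mathcal L}_{11})$. Then

$$I-X(s,t)=(\hat D-\hat L)(I-\hat{\mathcal L}_{11}/\lambda)$$

has a nonnegative inverse, so $\rho(X(s,t))<1$. Hence $\kappa t<s$, that is, $\lambda>\mu^{1/\kappa}$. ∎

**REMARK 1.** The case $\hat S=0$ is Varga's inequality $\rho(\mathcal L_{11})\ge\mu^2$ [13]. Lemma 2.2 also gives $\rho(\mathcal L_{rw})\le\rho(\mathcal L_{0w})=1-w+w\mu$. Thus

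$$w(1-\mu)\le1-\rho(\mathcal L_{rw})\le2(1-\mu),\tag{4.1}$$

and we may measure all rates against $1-\mu$. Under the hypotheses of Theorem 4.1, the preconditioned rate is at most $2(1-\mu)(\mu+\delta)/(\mu-\delta)$.

For general weights, $\hat{\mathcal L}_{rw}$ need not be nonnegative. The next lemma takes the place of Perron–Frobenius theory.

**LEMMA 4.2.** *Let $0<\alpha<\pi/2$, $\beta=2\alpha/\pi$ and $C_0\ge1$. Let $Y$ act on a finite-dimensional Hilbert space, with*

$$W(Y)\subset\Omega=\{z:\operatorname{Re}z\ge1,\ |\arg z|\le\alpha+C_0|z|^{-1/2}\}.$$

*If $\|e^{-tY^{-1}}\|\le2e^{-s}$ for some $t>0$ and $s\ge5$, then $\|Y\|\le Cts^{\beta-1}$, where $C$ depends only on $\alpha$ and $C_0$.*

**PROOF.** Put $\sigma=1/\beta>1$ and $\psi(z)=(\sqrt z+a)^2$. We first show that, for large $a=a(\alpha,C_0)$,

$$|\arg z|+(\sigma-1)|\arg\psi(z)|\le\pi/2\qquad(z\in\Omega).\tag{4.2}$$

Write $\theta=|\arg z|$ and $x=|z|^{1/2}$. Then

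$$|\arg\psi(z)|=2\int_0^{\theta/2}\operatorname{Re}\frac{xe^{iu}}{xe^{iu}+a}\,du\le\frac{2x\theta}{2x+a}.$$

Since $\sigma\alpha=\pi/2$, this proves (4.2) when $\theta\le\alpha$. When $\theta>\alpha$, the left side of (4.2) is at most

$$\frac\pi2+\frac{\sigma C_0}{x}-\frac{(\sigma-1)\alpha a}{2x+a}.$$

This is at most $\pi/2$ if both $x$ and $a$ are at least $x_0=3\sigma C_0/((\sigma-1)\alpha)$. If $x\le x_0$, then $\theta\le\arccos(x_0^{-2})<\pi/2$, while $\arg\psi(z)\to0$ uniformly as $a\to\infty$. This proves (4.2).

Let $C_1=(\sigma-1)(1+a)^2$, $z_0=2C_1t/s$ and $R=t^\beta z_0^{1-\beta}$. In the right half-plane define

$$f(z)=z^{-1}\left(1+\psi(z)/z_0\right)^{1-\sigma},\qquad g(z)=e^{-tf(z)}.$$

On $\Omega$ we have $\operatorname{Re}\psi>0$ and $|z|\le|\psi|\le(1+a)^2|z|$. Also, for $\operatorname{Re}v>0$,

$$|\arg(1+v)|\le|\arg v|,\qquad|1+v|\ge|v|,\qquad|1-(1+v)^{1-\sigma}|\le(\sigma-1)|v|.$$

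Together with (4.2), these give on $\Omega$

$$\operatorname{Re}f\ge0,\qquad t|f|\le(R/|z|)^\sigma,\qquad t|z^{-1}-f|\le s/2.$$

Write $g=e^{-t/z}e^{t(1/z-f)}$. By the third inequality and Lemma 2.4,

$$\|g(Y)\|\le2e^{-s}\cdot3e^{s/2}\le\tfrac12.$$

By the first two inequalities, $|1-g|\le\min\{2,(R/|z|)^\sigma\}$, so $|z(1-g)|\le2R$ on $\Omega$. A second use of Lemma 2.4 yields

$$\|Y\|\le\|(I-g(Y))^{-1}\|\,\|Y(I-g(Y))\|\le12R=12(2C_1)^{1-\beta}ts^{\beta-1}.\qquad∎$$

**THEOREM 4.3.** *Let $A\in\mathcal M_n$, let the real weights satisfy (3.1), and suppose that the method has angle at most $\alpha$. Put $\beta=2\alpha/\pi$. There are constants $c,C>0$, depending only on $\alpha$ and $\delta$, such that*

(1) $\rho(\hat{\mathcal L}_{rw})\ge1-Cn^\beta(1-\mu)$;

(2) *for $0<\varepsilon\le1/e$,*

$$N(\varepsilon)\ge c\min\left\{\frac{(\log(1/\varepsilon))^{1-\beta}}{1-\mu},\ \frac1{(1-\mu)^{1/\beta}}\right\}.$$

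**PROOF.** We first bound the Hermitian part $H$ of $K_r$ from below. From $PK_r=(1-r)\hat D+\frac r2(I-\hat S)$ we obtain

$$\|K_rx\|\ge\frac{1-\delta}4\|x\|,\qquad\|K_r\|\le\frac2{1-\delta}.$$

The angle condition allows us to write $K_r=H^{1/2}(I+iH')H^{1/2}$, with $H'$ Hermitian and $\|H'\|\le\tan\alpha$. Hence $\|K_rx\|^2\le\|K_r\|\sec^2\!\alpha\;x^*Hx$, and

$$x^*Hx\ge\gamma\|x\|^2,\qquad\gamma=\frac{(1-\delta)^3\cos^2\alpha}{32}.\tag{4.3}$$

Next put $Z=A^{-1}P^{-1}(\hat D-r\hat L)$, so that $\hat{\mathcal L}_{rw}=I-wZ^{-1}$. We locate the numerical range of $Z$ in the energy inner product. Let $\|x\|_A=1$ and $\xi=x^*Hx$. Since $L\ge0$ and $U=L^T$,

$$|x^*Lx|\le\tfrac12\|x\|^2,\qquad\|x\|^2-2\operatorname{Re}x^*Lx=1.$$

It follows that

$$\left|x^*\left(\tfrac12I-L\right)x\right|^2\le\|x\|^2\left(\tfrac12\|x\|^2-\operatorname{Re}x^*Lx\right)=\tfrac12\|x\|^2.$$

For the corner term in (3.3), use $|e_1^TAx|\le\|e_1\|_A=1$ and $\|P^{-1}\|\le(1-\delta)^{-1}$. Altogether,

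$$|x^*AZx-x^*K_rx|\le\frac{\|x\|}{1-\delta}\le C_2\sqrt\xi,\qquad C_2=\frac1{(1-\delta)\sqrt\gamma}.$$

Set $b_0=2+C_2^2$ and $Y=Z+b_0I$. The number $z=x^*AYx$ satisfies

$$\operatorname{Re}z\ge\frac{\xi+b_0}2+1,\qquad\operatorname{dist}(z,\Sigma_\alpha)\le C_2\sqrt{2|z|}.\tag{4.4}$$

Thus $Y$ satisfies the numerical range hypothesis of Lemma 4.2 in the energy inner product, with $C_0=3C_2$. Taking for $x$ the Perron vector, for which $\|x\|^2=(1-\mu)^{-1}$, we also get

$$\|Y\|_A\ge\frac{\gamma}{2(1-\mu)}.\tag{4.5}$$

For $p>0$, the operator $I-pY^{-1}$ is a contraction whenever $\operatorname{Re}W(Y)\ge p/2$. By (4.4), both $I-b_0Y^{-1}$ and

$$T=I-(b_0+w)Y^{-1}=\hat{\mathcal L}_{rw}(I-b_0Y^{-1})$$

are contractions in the energy norm. The two factors on the right commute, so

$$\|T^k\|_A\le\|\hat{\mathcal L}_{rw}^k\|_A,\qquad\rho(T)\le\rho(\hat{\mathcal L}_{rw}).$$

Suppose that $\|T^k\|_A\le e^{-s}$, where $1\le s\le k$. Then $\|T^j\|_A\le e^{-5s}+e^{5k-j}$ for every $j\ge0$. Therefore

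$$\|e^{-20k(I-T)}\|_A\le e^{-20k}\sum_{j\ge0}\frac{(20k)^j}{j!}\|T^j\|_A\le e^{-5s}+e^{5k-20k(1-1/e)}\le2e^{-5s}.$$

Apply Lemma 4.2 with $t=20k(b_0+w)$ and with $5s$ in place of $s$. By (4.5),

$$(1-\mu)^{-1}\le C_3ks^{\beta-1},\tag{4.6}$$

where $C_3$ depends only on $\alpha$ and $\delta$. Both assertions follow from (4.6).

(1) We may assume that $\rho=\rho(\hat{\mathcal L}_{rw})<1$. Lemma 2.5 with $R=(1+\rho)/2$ gives $\|T^k\|_A\le3^nR^k$. This is at most $e^{-n}$ for $k=\lceil5n/(1-\rho)\rceil$. Taking $s=n$ in (4.6) gives $1-\rho\le6C_3n^\beta(1-\mu)$.

(2) If $N(\varepsilon)$ is finite, take $k=N(\varepsilon)$ and $s=\min\{k,\log(1/\varepsilon)\}$ in (4.6). ∎

Combining the theorem with Lemma 3.2 removes the angle hypothesis in the following cases.

**COROLLARY 4.4.** *Let $A\in\mathcal M_n$ and $\|\hat S\|\le\delta$, where $0<\delta<1$. If $r=w=1$, or if $\delta\le1/2$, then both conclusions of Theorem 4.3 hold with $\beta=(4/\pi)\arctan\delta$.*

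## 5. Extremal examples

We construct matrices with $2m$ small eigenvalues. The preconditioned method reduces all the corresponding error components at asymptotically the same rate, which is much larger than the least of those eigenvalues. The construction uses the following inverse eigenvalue result. Write

$$Q_\theta=\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix}.$$

**LEMMA 5.1.** *Let $0<\theta<\pi/2$, and let $\chi$ be a real monic polynomial of degree $2m$ whose zeros lie in the interior of $\Sigma_\theta$. There are $0<\tau_1<\dots<\tau_m$ and a positive vector $v\in\mathbb R^m$ such that*

$$\Lambda=\operatorname{diag}(\tau_j)\otimes I_2-vv^T\otimes e_2e_2^T$$

*is positive definite and $\det(zI_m\otimes Q_\theta-\Lambda)=\chi(z)$. If $\chi(z)=(1-z)^{2m}$ and $m\ge\pi/\theta$, then*

$$\tau_1\le3m^{-2\theta/\pi}.$$

**PROOF.** The pairs $(\tau,v)$ with the stated ordering and positivity properties, including positive definiteness of $\Lambda$, form a nonempty open set $\mathcal D\subset\mathbb R^{2m}$. The polynomials in the statement form an open set $\mathcal P\subset\mathbb R^{2m}$. This set is connected, since all zeros can be moved linearly to 1.

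For $(\tau,v)\in\mathcal D$, define $\chi$ by the determinant. We show that this map takes values in $\mathcal P$ and that its image is open and closed in $\mathcal P$.

*The image lies in $\mathcal P$.* Put $q=e^{i\theta}$ and $p(z)=\prod_j(\tau_j-z)$. The determinant formula for a rank-one perturbation gives

$$\chi(z)=p(qz)p(z/q)\left\{1-\frac12\sum_jv_j^2\left(\frac1{\tau_j-qz}+\frac1{\tau_j-z/q}\right)\right\}.$$

For $t\ge0$ let $\Phi(t)=\chi(qt)/p(q^2t)$. Then $\Phi(0)>0$ and

$$\operatorname{Im}\Phi(t)=-p(t)h(t),\qquad\Phi(\tau_j)=\tfrac12v_j^2p'(\tau_j),\tag{5.1}$$

where

$$h(t)=\frac12\sum_jv_j^2\operatorname{Im}\frac1{\tau_j-q^2t}>0\qquad(t>0).$$

Thus $\Phi$ never vanishes. As $\chi$ is real, it has no zero on the boundary of $\Sigma_\theta$. Every zero $z$ satisfies $z\,x^*(I_m\otimes Q_\theta)x=x^*\Lambda x>0$ for some $x$, so it lies in $\Sigma_\theta$. Hence $\chi\in\mathcal P$.

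*The image is closed.* The coefficient of $z^{2m-1}$ in $\chi$ is $-\cos\theta\operatorname{tr}\Lambda$. Moreover, $\sum_j\tau_j\le\operatorname{tr}\Lambda$ and $v_j^2<\tau_j$. If a sequence of images converges to $\chi\in\mathcal P$, a subsequence of the pairs $(\tau,v)$ therefore converges.

The limiting $\Lambda$ is positive semidefinite with determinant $\chi(0)\ne0$, so it is positive definite. If $v_j=0$ or $\tau_j=\tau_{j+1}$ in the limit, then (5.1) gives $\chi(q\tau_j)=0$, which is impossible. So the limiting pair belongs to $\mathcal D$.

*The image is open.* Let $\Theta=-\arg\Phi$ be the continuous branch with $\Theta(0)=0$. By (5.1), $\Theta$ is positive for small $t>0$, and for $t>0$ it meets $\pi\mathbb Z$ exactly at the points $\tau_j$. At those points $\Theta'(\tau_j)=2h(\tau_j)/v_j^2>0$. Consequently, with $\nu(t)=\#\{j:\tau_j\le t\}$,

$$\Theta(\tau_j)=j\pi,\qquad0\le\Theta(t)-\pi\nu(t)<\pi.\tag{5.2}$$

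By the definition of $\Phi$,

$$\Theta(t)=-\arg\chi(qt)-\sum_k\vartheta(t/\tau_k),\qquad\vartheta(t)=-\arg(1-q^2t).\tag{5.3}$$

The function $\vartheta$ increases from 0 to $\pi-2\theta$, and

$$\phi(t):=t\vartheta'(t)=\frac{t\sin2\theta}{1-2t\cos2\theta+t^2}.$$

Suppose that a tangent vector $(\dot\tau,\dot v)$ gives $\dot\chi=0$, and put $\xi_j=\dot\tau_j/\tau_j$. Differentiating $\Theta(\tau_j)=j\pi$ gives

$$\tau_j\Theta'(\tau_j)\xi_j+\sum_k\phi(\tau_j/\tau_k)\xi_k=0,\qquad j=1,\dots,m.$$

The matrix with entries $y_{jk}=\tau_j\tau_k/(\tau_j+\tau_k)^2\le1/4$ is positive semidefinite, being the entrywise square of a scaled Cauchy matrix. By the Schur product theorem, so is the matrix with entries

$$\phi(\tau_j/\tau_k)=\sin2\theta\sum_{i\ge0}(4\cos^2\theta)^iy_{jk}^{i+1}.$$

Since $\Theta'(\tau_j)>0$, we conclude that $\dot\tau=0$. Then (5.1) gives $\dot v=0$. By the inverse function theorem, the image is open. It is therefore all of $\mathcal P$.

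*The estimate for $\tau_1$.* Let $\chi(z)=(1-z)^{2m}$ and $\sigma=\pi/(2\theta)$. On bounded functions define

$$(\mathcal Kf)(t)=\int_0^\infty\phi(t/u)f(u)\,\frac{du}u.$$

This operator has norm $\pi-2\theta$ in the supremum norm, and the sum in (5.3) equals $(\mathcal K\nu)(t)$.

For fixed $t>0$, the function $\zeta\mapsto-\arg(1-qt/\zeta)$ is bounded and harmonic inside $\Sigma_\theta$. Its boundary value at $\zeta=u/q$ is $\vartheta(t/u)$. Its boundary value at $\zeta=qu$ is $\pi$ for $u<t$ and 0 for $u>t$. The conformal map $\zeta\mapsto\zeta^\sigma$ shows that the initial segment of length $u$ of either boundary ray has harmonic measure

$$\omega(u)=\pi^{-1}\arctan(u^\sigma)$$

at the point 1. The Poisson formula at that point, followed by integration by parts, gives

$$-\arg(1-qt)=\pi\omega(t)+(\mathcal K\omega)(t).$$

Substituting in (5.3), we obtain

$$\Theta-\pi\nu=(\pi I+\mathcal K)(2m\omega-\nu).$$

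By (5.2) and the value of $\|\mathcal K\|$, it follows that $\|2m\omega-\nu\|_\infty\le\pi/(2\theta)=\sigma$.

Let $t$ increase to $\tau_1$. Since $\nu(t)=0$ there and $m\ge2\sigma$, we get

$$\arctan(\tau_1^\sigma)\le\frac{\pi\sigma}{2m}\le\frac\pi4.$$

Hence $\tau_1^\sigma\le2\sigma/m$. The estimate follows because $(2\sigma)^{1/\sigma}\le e^{2/e}<3$. ∎

**THEOREM 5.2.** *Fix $0<\delta<1$ and consider either of the following cases.*

(a) *$0\le r\le w\le1$, $w\ne0$, $\alpha=\arcsin(\delta/(2-r))$, and the weights are required to satisfy (1.4).*

(b) *$r=w=1$, $\alpha=2\arctan\delta$, and the weights are real.*

*Put $\beta=2\alpha/\pi$. There are $c,C>0$, depending only on $\delta,r,w$, for which the following examples exist. In each of them $A\in\mathcal M_n$, $\|\hat S\|\le\delta$, the angle is at most $\alpha$, and $\mu$ may be taken arbitrarily close to 1.*

(1) *For every sufficiently large $n$, there is an example of order $n$ with*

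$$\frac{1-\rho(\hat{\mathcal L}_{rw})}{1-\mu}\ge\begin{cases}c\,n^\beta&\text{in case (a)},\\ c\,(n/\log n)^\beta&\text{in case (b)}.\end{cases}$$

(2) *For every sufficiently small $\varepsilon>0$, there is an example, whose order depends on $\varepsilon$, with*

$$N(\varepsilon)\le C\,\frac{(\log(1/\varepsilon))^{1-\beta}}{1-\mu}.$$

**PROOF.** Let $m$ be a large integer.

*Step 1: one block of the preconditioner.* For $d\ge2$, let $S_0$ be the matrix of order $2d$ with superdiagonal $(\delta_1,-\delta_2,\delta_1,\dots,-\delta_2,\delta_1)$ and zeros elsewhere. Let the two columns of $V_0$ be the normalized indicator vectors of the odd and of the even indices. Put

$$F=(f_{ij})=V_0^T\left[(I+S_0)^{-1}-\frac r2I\right]V_0.$$

In case (a), take $d=\lceil(1-\delta)^{-1}\rceil+2$, $\delta_2=0$ and $\delta_1=(2-r)\sin(\alpha-1/m)<\delta$. Then $S_0^2=0$ and

$$F=\begin{bmatrix}1-r/2&-\delta_1\\0&1-r/2\end{bmatrix}.$$

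In case (b), take $\delta_1=\delta_2=\delta$ and any integer $d\ge\log m$. Expanding $(I+S_0)^{-1}$ in powers of $S_0$ gives

$$F=\frac1{1+\delta^2}\begin{bmatrix}1&-\delta\\ \delta&1\end{bmatrix}-\frac12I+O(1/d)=\frac12Q_\alpha+O(1/d)$$

and

$$f_{12}+f_{21}=-\frac\delta d\sum_{j=0}^{d-1}(-\delta^2)^j<0.$$

In both cases $F+F^T$ is positive definite and has negative off-diagonal entries. Define $\theta\in(0,\pi/2)$ by

$$\sin\theta=\frac{f_{21}-f_{12}}{2\sqrt{\det F}}.$$

Then $\theta=\alpha-1/m$ in case (a), and $\theta=\alpha+O(1/\log m)$ in case (b). Let $G$ be the lower triangular Cholesky factor of $(F+F^T)/(2\cos\theta)$. We have $\det G=\sqrt{\det F}$, and comparison of the symmetric and skew-symmetric parts shows that $F=GQ_\theta G^T$.

Take $\Lambda$ from Lemma 5.1 with $\chi(z)=(1-z)^{2m}$, and put

$$\Gamma=(I_m\otimes G)\Lambda(I_m\otimes G)^T=\operatorname{diag}(\tau_j)\otimes GG^T-g_{22}^2\,vv^T\otimes e_2e_2^T.$$

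This matrix is positive definite with nonpositive off-diagonal entries. Moreover,

$$\det(\Gamma-zI_m\otimes F)=(\det F)^m(1-z)^{2m},\qquad\lambda_{\min}(\Gamma)\le g_{11}^2\tau_1\le C_4m^{-\beta},\tag{5.4}$$

where $C_4$ depends only on $\delta$ and $r$.

*Step 2: the coefficient matrix.* Let $n\ge2dm$. Obtain the $n\times n$ matrix $\hat S$ from $I_m\otimes S_0$, and the $n\times2m$ matrix $V$ from $I_m\otimes V_0$, by padding with zeros. The columns of $V$ have disjoint supports $J_1,\dots,J_{2m}$, each of size $d$.

Let $A_0$ have unit diagonal, entry $-1/(d-1)$ at each pair of distinct indices in the same set $J_p$, and zeros elsewhere. Then $A_0$ is positive semidefinite, its kernel is the range of $V$, and $\|A_0\|=d/(d-1)$.

For distinct indices $i\in J_p$ and $j\in J_{p'}$, put

$$E_{ij}=\begin{cases}\Gamma_{pp}/(d-1),&p=p',\\ \Gamma_{pp'}/d,&p\ne p'.\end{cases}$$

Let all other entries of $E$ be zero, so that $V^TEV=\Gamma$. With $\mathbf 1$ the vector of ones, define

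$$A_\eta=A_0+\eta E-\eta^2(\mathbf 1\mathbf 1^T-I).$$

For fixed $m,d,n$ and small $\eta>0$, all off-diagonal entries of $A_\eta$ are negative. Its least eigenvalue is

$$1-\mu=\eta\lambda_{\min}(\Gamma)+o(\eta)>0.\tag{5.5}$$

Hence $A_\eta\in\mathcal M_n$. The fixed matrix $\hat S$ has the form (1.3), with $l_i=-c_i/(A_\eta)_{i,i+1}$.

*Step 3: the iteration matrix.* Since $c_n=0$, formula (3.3) gives

$$T_\eta:=\hat{\mathcal L}_{rw}=I-wM_\eta^{-1}A_\eta,\qquad M_\eta=K_r+r\left(\tfrac12I-L\right).$$

These matrices depend smoothly on $\eta$, including at $\eta=0$. No set $J_p$ contains two consecutive indices. So at $\eta=0$ we have $\hat D=I$ and $K_r=P^{-1}-\frac r2I$. At that point $V^TLV=\frac12I$ as well, and hence $V^TM_0V=I_m\otimes F$.

The matrix

$$M_\eta+M_\eta^T-wA_\eta=K_r+K_r^T-(w-r)A_\eta$$

is positive definite for small $\eta\ge0$. In case (b), this follows from (3.4). In case (a), its least eigenvalue at $\eta=0$ is at least

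$$2-r-\delta-(1-r)\frac d{d-1}\ge1-\delta-\frac1{d-1}>0.$$

Now use the identity

$$A_\eta-T_\eta^TA_\eta T_\eta=w^{-1}(I-T_\eta)^T(M_\eta+M_\eta^T-wA_\eta)(I-T_\eta).$$

It shows that $T_\eta$ is a contraction in the energy norm for small $\eta>0$. It also shows that every eigenvalue of $T_0$ other than 1 lies in the open unit disc.

Take Schur complements with respect to the range of $V$ and its orthogonal complement. Let $\Delta>0$ be the product of the nonzero eigenvalues of $A_0$. Then

$$\det(A_0-zM_0)=\Delta(\det F)^mz^{2m}+O(z^{2m+1})$$

and, locally uniformly in $z$,

$$\lim_{\eta\to0}\eta^{-2m}\det(A_\eta-\eta zM_\eta)=\Delta\det(\Gamma-zI_m\otimes F).$$

The first formula says that 1 is an eigenvalue of $T_0$ of algebraic multiplicity exactly $2m$. By the second formula, (5.4) and Hurwitz's theorem, $T_\eta$ has $2m$ eigenvalues of the form $1-w\eta+o(\eta)$. Its other eigenvalues remain in a compact subset of the open unit disc. Thus

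$$1-\rho(T_\eta)=w\eta+o(\eta).\tag{5.6}$$

Apply Lemma 2.5 with $R=1-w\eta/2$. As $\eta\to0$, the factors belonging to these $2m$ eigenvalues tend to 3, and the other factors tend to 1. For $k=\lceil7m/(w\eta)\rceil$ and small $\eta$, we obtain

$$\|T_\eta^k\|_{A_\eta}\le(1+o(1))\,9^me^{-7m/2}<e^{-m}.\tag{5.7}$$

*Step 4: the choice of parameters.* By (5.4)–(5.7), for all sufficiently small $\eta>0$,

$$\frac{1-\rho(\hat{\mathcal L}_{rw})}{1-\mu}>\frac{w}{2C_4}m^\beta,\qquad(1-\mu)N(e^{-m})\le\frac{8C_4}{w}m^{1-\beta}.\tag{5.8}$$

In case (b), the angle is at most $\alpha$ by Lemma 3.2.

In case (a), at $\eta=0$ the matrix $K_r$ is a direct sum of copies of $F$ and of positive scalars. Its numerical range is therefore a compact subset of $\Sigma_\theta\setminus\{0\}$, where $\theta<\alpha$. For small $\eta$ it stays in the interior of $\Sigma_\alpha$. Having fixed $\eta$, replace each zero $c_i$, including $c_n$, by a sufficiently small positive number. By continuity, the angle condition, the strict bound $e^{-m}$ in (5.7), and (5.8) persist. Now $0<c_i\le\delta$ and $0<-a_{i+1,i}<1$ for every $i$, so (1.4) holds.

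For (1), take $m=\lfloor n/(2d)\rfloor$, with $d=\lceil\log n\rceil$ in case (b). For (2), take $m=\lceil\log(1/\varepsilon)\rceil$ and $n=2dm$, with $d=m$ in case (b). Finally, $\mu\to1$ as $\eta\to0$ by (5.5). ∎

For the Gauss-Seidel method, Corollary 4.4, Theorem 5.2(b) and (4.1) combine as follows.

**COROLLARY 5.3.** *Let $r=w=1$, $0<\delta<1$ and $\beta=(4/\pi)\arctan\delta$. There are $c,C>0$, depending only on $\delta$, with the following properties.*

(1) *For all sufficiently large $n$,*

$$c\left(\frac n{\log n}\right)^\beta\le\sup\frac{1-\rho(\hat{\mathcal L}_{11})}{1-\rho(\mathcal L_{11})}\le Cn^\beta,$$

*where the supremum is over $A\in\mathcal M_n$ and real weights with $\|\hat S\|\le\delta$.*

(2) *For all sufficiently small $\varepsilon>0$,*

$$c\,(\log(1/\varepsilon))^{1-\beta}\le\inf\,(1-\mu)N(\varepsilon)\le C\,(\log(1/\varepsilon))^{1-\beta},$$

*where the infimum is over all $n$, all $A\in\mathcal M_n$ with $1-\mu\le(\log(1/\varepsilon))^{-\beta}$, and the same weights.*

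Table 1 lists the exponents for several values of $\delta$.

TABLE 1. Exponent of $n$ in the Gauss-Seidel gain when $\|\hat S\|\le\delta$.

| $\delta$ | Attained under (1.4): $(2/\pi)\arcsin\delta$ | Best possible for real weights: $(4/\pi)\arctan\delta$ |
|---|---|---|
| 0.10 | 0.064 | 0.127 |
| 0.25 | 0.161 | 0.312 |
| 0.50 | 0.333 | 0.590 |
| 0.75 | 0.540 | 0.819 |
| 0.90 | 0.713 | 0.933 |

**REMARK 2.** However small the fixed number $\delta>0$ is, a preconditioner within distance $\delta$ of the identity can increase the rate by a positive power of $n$. By Theorem 4.1, weights in $[0,1]$ cannot do this on the same matrices. In the examples, the entries $a_{i,i+1}$ are small and the effective weights are correspondingly large.

## 6. Conclusion

For irreducible, symmetric positive definite L-matrices and $\|\hat S\|\le\delta<1$, we have bounded what any real weights can achieve in the Gauss-Seidel method with the preconditioner of Wu and Huang. The largest gain in rate is $n^{(4/\pi)\arctan\delta+o(1)}$. For sufficiently ill-conditioned matrices, the factor $\log(1/\varepsilon)$ in the iteration count can at best be replaced by $(\log(1/\varepsilon))^{1-(4/\pi)\arctan\delta}$, and this is attained. Under the angle condition the bounds extend to the AOR method, and weights satisfying (1.4) attain them for the angles in Theorem 5.2(a).

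These results describe the extremes over the class. They do not give the optimum weights for an individual matrix, and they do not cover nonsymmetric L-matrices. We also do not know whether the factor $\log n$ in Corollary 5.3(1) can be removed. If only positive weights are allowed and only $\delta$ is prescribed, the best Gauss-Seidel exponent lies between the two values in Table 1, and its exact value remains open.
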